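\documentclass[12pt]{article}

\usepackage{hyperref,amsthm,amsmath,amssymb,algorithm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\1}{\mathbf 1}
\newcommand{\F}{\mathrm F}
\newcommand{\C}{\mathbb C}
\newcommand{\cb}{\mathrm{cb}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}

\title{Dimension-Free Recovery of Clusters in Nearly Decoupled Quantum Markov Chains in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $T_0$ be a quantum channel on $n \times n$ matrices. Its fixed points form a direct sum of weighted matrix algebras. The summands play the role of the clusters of a decoupled Markov chain, but they sit in an unknown basis. Can they be found efficiently from a perturbation $T(x) = T_0 + xE$? Let $\sigma$ be the smallest nonzero singular value of $I - T_0$, and suppose that $2x\|E\|_2/\sigma \le \epsilon \le \epsilon_0$, where $\epsilon_0$ is an absolute constant. Given $T(x)$, $\epsilon$ and the dimension of the fixed space, we recover the number and dimensions of the summands exactly, and the summands themselves with error $O(\epsilon)$. The algorithm is deterministic, its running time is polynomial in $n$ and $\log(1/\epsilon)$, and the threshold and error are optimal up to absolute constants. It also finds the nearest unital $*$-algebra to any subspace of matrices, up to a constant factor and an arbitrarily small additive error. The main step is to decode a $C^*$-algebra from a multiplication table with small constant relative error. Together with an existence theorem of Kitaev, this step factors any channel with sufficiently small $\eta \ge \|T^2 - T\|_\diamond$ into a decoding and an encoding, with error $O(\eta)$, in time polynomial in $n$ and $\log(1/\eta)$.
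\end{abstract}

\section{Introduction}

This paper is about finding the long-lived structure of a Markov chain from a noisy description of its transitions. For a classical chain this structure is a partition of the states into clusters. Cole~\cite{cole}, building on~\cite{ck}, considers $T(x) = T_0 + xE$, where $T_0$ is a direct sum of $k$ irreducible stochastic matrices, and works with the orthogonal projection onto the bottom $k$ singular vectors of $I - T(x)$. Write $\sigma$ for the smallest nonzero singular value of $I - T_0$. He recovers the partition when $x\|E\|_2 = O(\sigma/\sqrt{n_1})$, where $n_1$ is the largest cluster size. At the dimension-free level $x\|E\|_2 = O(\sigma)$ he approximates one cluster, assuming equal sizes. He asks whether these bounds are optimal, and whether one can go on to further clusters without accumulating errors.

We solve the dimension-free problem for all finite \emph{quantum} Markov chains, that is, for completely positive trace-preserving maps (channels) on the space $M_n$ of complex $n \times n$ matrices. The fixed space of a channel is the range of a map
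\begin{equation}\label{eq:rho}
\rho : B = \bigoplus_{i=1}^r M_{d_i} \to M_n, \qquad \rho(b) = U\Big(\bigoplus_{i=1}^r b_i \otimes \xi_i\Big)U^*,
\end{equation}
where $U$ is an isometry into $\C^n$ and each $\xi_i \in M_{m_i}$ is positive definite with $\|\xi_i\|_\F = 1$~\cite[Theorem~6.14]{wolf}. We call such a map a \emph{clustering} and its summands \emph{clusters}. A cluster with $d_i > 1$ is a noiseless subsystem. Classically, every $d_i$ is $1$ and $U$ is a permutation matrix. In general there is no preferred basis, so there are no columns of a projection matrix to compare or to round. A general computational scheme for identifying this structure in metastable quantum systems is asked for in~\cite[Outlook~(ii)]{mglg}; the quantum Simon--Ando theory of~\cite{pgt} takes the blocks as given.

The usual algorithms diagonalize a generic element of an algebra or of its commutant~\cite{wbj,mm}. With noise, they rely on gaps between the eigenvalues of that element, and these gaps shrink as the number of clusters grows. The robust decomposition method of~\cite{cgkms} likewise loses factors polynomial in the dimension. Constant noise has been handled in two special cases. For partitions of a known basis, Sinop~\cite{sinop} rounds a subspace at distance $\epsilon$ to a partition at distance $O(\sqrt\epsilon)$. The case $d_i = m_i = 1$ with an unknown basis is a form of orthogonal tensor decomposition, for which there are randomized algorithms~\cite{mss,ss}.

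The closest earlier work is that of Kitaev~\cite{kitaev}. He proves, with absolute constants, that a finite-dimensional approximate $C^*$-algebra is approximately isomorphic to a true one, and that an almost idempotent channel approximately factors through such an algebra; see~\cite{rww,llr} for later work in this direction. His proof obtains projections from the Lefschetz--Hopf theorem and does not give an efficient algorithm. We know of no earlier polynomial-time algorithm with dimension-free error for the general problems below.

All of our algorithms are deterministic, and $\epsilon_0 > 0$ and all implied constants are absolute. We obtain the following.
\begin{itemize}
\item \textbf{Recovery from a noisy multiplication table} (Theorem~\ref{thm:table}). Suppose that the product of a $k$-dimensional $C^*$-algebra is given with relative error $\epsilon \le \epsilon_0$, along with its involution and approximate unit, in unknown coordinates which distort the norm by at most $\kappa$. We compute an isomorphism with a direct sum of matrix algebras, up to error $O(\epsilon)$, in time polynomial in $k$, $\log\kappa$ and $\log(1/\epsilon)$.
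\item \textbf{Recovery from an almost idempotent channel} (Corollary~\ref{cor:kitaev}). If $\|T^2 - T\|_\diamond \le \eta \le \epsilon_0$, we compute Kitaev's factorization of $T$, with error $O(\eta)$, in time polynomial in $n$ and $\log(1/\eta)$.
\item \textbf{Recovery from a projection} (Theorem~\ref{thm:proj}). From an orthogonal projection within $\epsilon \le \epsilon_0$ of the projection onto the range of a clustering, we compute a clustering with the same $r$ and $d_i$ and error $O(\epsilon)$, in time polynomial in $n$ and $\log(1/\epsilon)$. This applies to $T(x)$ whenever $2x\|E\|_2/\sigma \le \epsilon$ and the dimension of the fixed space of $T_0$ is known (Corollary~\ref{cor:chain}).
\end{itemize}
For classical chains, the last result recovers all clusters at once, whatever their sizes, with $O(\epsilon^2|S|)$ mistakes on a cluster $S$. A matching example then answers the questions in~\cite{cole}.

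We follow Kitaev in using approximate corners, in enlarging a subalgebra one row and column at a time, and in reducing the error after each enlargement; the averaging behind the error reduction goes back to~\cite{kazhdan,johnson}. There are two main new ingredients. First, noisy repeated squaring reaches a projection in polynomially many steps \emph{even if the starting element has no eigenvalue gap} (Lemma~\ref{lem:square}). Second, one semidefinite program turns a projection, whose error is controlled only in a Euclidean sense, into an almost idempotent channel, and another turns the decoded algebra back into an exact clustering (Section~\ref{sec:proj}). Kitaev's existence theorems are needed only to supply the hidden algebra when none is assumed.

\subsection{Notation}

\begin{itemize}
\item $\|a\|$, $\|a\|_\F$ -- the spectral and Frobenius norms of a matrix. Also $\langle a, b\rangle := \tr a^*b$, $|a| := (a^*a)^{1/2}$ and $\re a := (a + a^*)/2$.
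\item $\|F\|$, $\|F\|_2$ -- the norms of a linear map $F$ induced by the spectral and the Frobenius (or Euclidean) norm. Adjoints of maps refer to $\langle\cdot,\cdot\rangle$.
\item $\|F\|_\cb := \sup_s \|\id_{M_s} \otimes F\|$ and $\|F\|_\diamond := \|F^*\|_\cb$. Maps act on block matrices block by block.
\item UCP -- unital and completely positive. UCP maps are the adjoints of channels, and have $\cb$-norm $1$.
\item $B$, $\hat B$ -- direct sums of full matrix algebras, viewed as block diagonal matrices, with matrix units $E^i_{jl}$ in the $i$th summand.
\item A clustering~\eqref{eq:rho} is \emph{flat} if $U$ is unitary and every $\xi_i$ is scalar. The ranges of flat clusterings are exactly the unital $*$-subalgebras of $M_n$. Any clustering is a Frobenius isometry, so $\rho\rho^*$ is the orthogonal projection onto its range.
\item $\dist(\hat\rho, \rho) := \min_\alpha \|\hat\rho - \rho\alpha\|_2$, where $\alpha$ runs over $*$-isomorphisms between the domains. If it is finite, then $r$ and the $d_i$ agree up to order. Each $\alpha$ permutes and unitarily conjugates summands, so $\rho\alpha$ is again a clustering.
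\item $a \approx b$ means $\|a - b\| = O(\epsilon)$. When $\approx$ occurs in a hypothesis, implied constants in the conclusion may depend on the one in the hypothesis. The named constants $K$ and $K'$ below do not, and this is what prevents errors from accumulating. We always assume $0 < \epsilon \le \epsilon_0$, with $\epsilon_0$ chosen last.
\end{itemize}
Running times count arithmetic operations, with square roots, spectral projections and singular value decompositions regarded as polynomial-time primitives. Our convex programs range over contractions or UCP maps. Their objectives are extreme eigenvalues or $\cb$-norms, which are computable by semidefinite programming~\cite{watrous}. Additive accuracy $\epsilon^2$ always suffices, so the ellipsoid method~\cite{gls} solves them in time polynomial in $n$ and $\log(1/\epsilon)$.

\section{Computing with a noisy multiplication table}

Let $B$ be unknown, of dimension $k$. An algorithm represents elements of $B$ by their coordinates in an unknown basis. Write $\ell(a)$ for the Euclidean length of the coordinate vector of $a$, and assume $\kappa^{-1}\|a\| \le \ell(a) \le \kappa\|a\|$ for a given $\kappa \ge 2$. An \emph{$\epsilon$-table} for $B$ specifies, in these coordinates, the involution $a \mapsto a^*$, a Hermitian element $\1$ with $\|\1 - I\| \le \epsilon$, and a bilinear operation $\star$ such that
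\begin{equation}\label{eq:table}
\|a \star b - ab\| \le \epsilon\|a\|\|b\| \qquad (a, b \in B).
\end{equation}
Extend $\star$ to square block matrices over $B$ by the rule for matrix multiplication. The table is \emph{complete} if~\eqref{eq:table} holds for block matrices of every size. In Sections~2--4, ``efficiently'' means in time polynomial in $k$, $\log\kappa$ and $\log(1/\epsilon)$, given the table, $\kappa$ and $\epsilon$.

The norm of $B$ is not part of the input, so we first estimate it.

\begin{lemma}\label{lem:norm}
For $a \in B$ one can efficiently compute $\nu(a)$ with $\big|\nu(a) - \|a\|\big| \le 2\epsilon\|a\|$.
\end{lemma}

\begin{proof}
Let $h_0 = a$ and $h_{t+1} = \re(h_t^* \star h_t)$. Then $\|h_{t+1}\|$ lies between $(1-\epsilon)\|h_t\|^2$ and $(1+\epsilon)\|h_t\|^2$. Since $\sum_{j \ge 1} 2^{-j} = 1$, the number $\|h_t\|^{2^{-t}}$ lies between $(1-\epsilon)\|a\|$ and $(1+\epsilon)\|a\|$. Take the least $t$ with $2^t \ge 2\log\kappa/\epsilon$, and set $\nu(a) := \ell(h_t)^{2^{-t}}$. The change of norm costs a factor of at most $e^{\epsilon/2}$. By homogeneity, the iterates may be rescaled to keep them bounded.
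\end{proof}

We use a standard fact about Banach algebras (compare~\cite[Proposition~3.1]{kitaev}). If $\|F\| \le 2$ and $F^2 \approx F$, then the iteration $F \mapsto 3F^2 - 2F^3$ converges to an idempotent $\tilde F \approx F$, the spectral projection for the spectrum near $1$. Indeed, with $G = F^2 - F$, one step changes $F$ by $(1 - 2F)G$ and replaces $G$ by $G^2(4G - 3)$.

\begin{lemma}\label{lem:corner}
Let $p, q \in B$ be Hermitian, with $p \approx e$ and $q \approx f$ for projections $e, f \in B$. One can efficiently compute an idempotent map $\tilde F$ within $O(\epsilon)$ of $a \mapsto fae$. Its range $H(q,p)$ has the same dimension as $fBe$, and $\|a - fae\| = O(\epsilon)\|a\|$ for $a \in H(q,p)$. If $p = q$ and $e = f$, then $\tilde F$ commutes with the involution.
\end{lemma}

\begin{proof}
Let $F(a) = (q \star a) \star p$. If $p = q$ and $e = f$, use $(F(a) + F(a^*)^*)/2$ instead. In both cases $F$ is within $O(\epsilon)$ of the idempotent contraction $a \mapsto fae$, and hence so is $\tilde F$. Idempotents at distance less than $1$ have equal rank. The other claims follow because $\tilde F$ fixes its range and is a limit of real polynomials in $F$.
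\end{proof}

\section{Recovery of one cluster}

A rank one projection in $B$ singles out one summand. To find a projection, it is natural to round the eigenvalues of a Hermitian element to $0$ and $1$. But they may fill an interval at spacing far below $\epsilon$, and then no cutoff is stable. Instead we square repeatedly and wait. The noise decides when an eigenvalue leaves the neighbourhood of $1$, but an eigenvalue which leaves falls quickly to $0$ and never returns.

\begin{lemma}\label{lem:square}
There is an absolute constant $K$ with the following property. Given a Hermitian $b_0 \ne 0$ in $B$, one can efficiently find a Hermitian $p$ with $\|p - e\| \le K\epsilon$ for a projection $e \ne 0$. In each summand of $B$, the rank of $e$ is at most the number of singular values of $b_0$ in that summand which exceed $\frac45\|b_0\|$.
\end{lemma}

\begin{proof}
Define
\[b_{t+1} := \frac{\re(b_t \star b_t)}{\nu(\re(b_t \star b_t))}.\]
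By~\eqref{eq:table} and Lemma~\ref{lem:norm}, $b_{t+1} \approx b_t^2/\|b_t\|^2$ with an absolute constant. So there is an absolute $C$ such that, for all $t \ge 1$,
\begin{equation}\label{eq:square}
\big|\|b_t\| - 1\big| \le C\epsilon, \qquad b_t \succeq -C\epsilon I, \qquad \|b_{t+1} - b_t^2\| \le C\epsilon.
\end{equation}
We return $p = b_t$ for the first $t \ge 1$ with $\nu(b_{t+1} - b_t) \le 6C\epsilon$.

To bound this time, fix a summand and an index $j$, and let $s_t$ be the $j$th largest singular value of $b_t$ in that summand. There are at most $k$ such sequences. By Weyl's inequalities,
\[|s_{t+1} - s_t^2| \le C\epsilon \qquad (t \ge 1).\]
Call $s_t$ \emph{intermediate} if $4C\epsilon < s_t < 1 - 4C\epsilon$. We have the following.
\begin{itemize}
\item If $s_t > \frac12$ is intermediate, then $1 - s_{t+1} \ge (1 - s_t)(1 + s_t) - C\epsilon \ge \frac54(1 - s_t)$.
\item If $s_t \le \frac12$ is intermediate, then $s_{t+1} \le \frac34 s_t$.
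\item If $s_t \le 4C\epsilon$, then $s_{t+1} \le 4C\epsilon$.
\end{itemize}
Thus each sequence is intermediate at only $O(\log(1/\epsilon))$ times, and at some time $t = O(k\log(1/\epsilon))$ none of them is. At that time~\eqref{eq:square} gives $\|b_t^2 - b_t\| \le 4C\epsilon$ and $\|b_{t+1} - b_t\| \le 5C\epsilon$, so the stopping condition holds.

Conversely, the stopping condition implies $\|b_t^2 - b_t\| \le 8C\epsilon$. Every eigenvalue of $b_t$ is then within $16C\epsilon$ of $0$ or $1$. Take $K = 16C$, and let $e$ be the spectral projection for the eigenvalues near $1$. It is nonzero by~\eqref{eq:square}. Finally, if $s_0 \le \frac45\|b_0\|$, then $s_1 \le \frac{16}{25} + O(\epsilon) < \frac23$, and so $s_t < \frac23$ for all $t \ge 1$. This proves the bound on the ranks.
\end{proof}

The eigenvectors may drift a long way during this process. We will only need control of the ranks.

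\begin{theorem}\label{thm:one}
Let $q$ be Hermitian, with $q \approx f$ for a projection $f \ne 0$. One can efficiently find a Hermitian $p$ with $\|p - e\| \le K\epsilon$, where $e$ is a rank one projection in a summand of $B$ on which $f$ does not vanish.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:square} to $q$. This gives $p$ within $K\epsilon$ of a projection $e \ne 0$ which vanishes on every summand on which $f$ does. If $\dim H(p,p) = 1$, then $e$ has rank one and we are done. Otherwise we lower the rank as follows.

Let $\tilde p := \tilde F(p)$, a Hermitian element of $H(p,p)$ with $\tilde p \approx e$. The Hermitian elements of $H(p,p)$ form a real space of dimension at least $2$. So we can choose a Hermitian $h \ne 0$ in it whose coordinate vector is orthogonal to that of $\tilde p$ in the real Euclidean inner product. Then $\|h - \lambda\tilde p\| \ge \kappa^{-2}\|h\|$ for all real $\lambda$. As long as one of the two elements $h' = h \pm \nu(h)\tilde p$ has $\nu(h') \le \nu(h)/2$, replace $h$ by it. By the lower bound just noted, this stops after $O(\log\kappa)$ rounds.

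Now put $c = \pm h/\nu(h)$, with the sign that maximizes $\nu(\tilde p + c)$. We have $c \approx ece$ and $\|c\| = 1 + O(\epsilon)$. Consider the eigenvalues of $ece$ on the range of $e$. By the choice of sign, the largest is $1 + O(\epsilon)$. Since the replacements have stopped, $\|e - ece\| \ge \frac12 - O(\epsilon)$, so the smallest lies between $-1 - O(\epsilon)$ and $\frac12 + O(\epsilon)$.

Let $b_0 := \tilde p + c \approx e + ece$. Then $\|b_0\| = 2 + O(\epsilon)$, while $e + ece$ is supported on the range of $e$ and has a singular value at most $\frac32 + O(\epsilon)$ there. As $\frac32 < \frac45 \cdot 2$, Lemma~\ref{lem:square} applied to $b_0$ gives a new pair $p, e$. The rank of $e$ has not grown in any summand, its total rank is smaller but still positive, and the error is again at most $K\epsilon$. After at most $k$ repetitions the rank is one.
\end{proof}

\section{Recovery of all clusters}

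In this section $\|\cdot\|_\sharp$ denotes the $\cb$-norm of a map if the table is complete, and the norm $\|\cdot\|$ otherwise. An \emph{embedding} $\alpha : \hat B \to B$ is a $*$-homomorphism, not necessarily unital, which sends rank one projections to rank one projections and distinct summands into distinct summands. We maintain an explicit algebra $\hat B$ and a linear map $v : \hat B \to B$, commuting with the involution, which is close to an embedding.

To reset the error in $v$, we compute
\begin{equation}\label{eq:reset}
\begin{gathered}
v_1(b) := \sum_i \frac1{d_i}\sum_{j,l} v(bE^i_{jl}) \star v(E^i_{lj}), \qquad c := \frac{3 \cdot \1 - v_1(I)}2,\\
v_2(b) := (c \star v_1(b)) \star c, \qquad v'(b) := \frac{v_2(b) + v_2(b^*)^*}2,
\end{gathered}
\end{equation}
where the $d_i$ and $E^i_{jl}$ refer to $\hat B$.

\begin{lemma}\label{lem:reset}
There is an absolute constant $K'$ such that, if $\|v - \alpha\|_\sharp = O(\epsilon)$ for an embedding $\alpha$, then $\|v' - \alpha'\|_\sharp \le K'\epsilon$ for an embedding $\alpha'$.
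\end{lemma}

\begin{proof}
Integrals are with respect to Haar measure on the unitary group of $\hat B$. Since $\int u \otimes u^*\,du = \sum_i d_i^{-1}\sum_{j,l} E^i_{jl} \otimes E^i_{lj}$, bilinearity gives
\[v_1(b) = \int v(bu) \star v(u^*)\,du.\]
As $\|v\|_\sharp \le 2$, replacing $\star$ here by the true product changes $v_1$ by at most $4\epsilon$ in $\|\cdot\|_\sharp$. (For block matrices $b$, use $I_s \otimes u$ in place of $u$.)

Write $v = \alpha + \gamma$ and $z := \int \gamma(u)\alpha(u^*)\,du$, so that $z \approx 0$ and $z^* = \int \alpha(u)\gamma(u^*)\,du$. Invariance of the measure gives $\int \gamma(bu)\alpha(u^*)\,du = z\alpha(b)$ for unitary $b$, and hence for all $b$. Therefore, with $w := \alpha(I) + z$,
\[\int v(bu)v(u^*)\,du = \alpha(b) + z\alpha(b) + \alpha(b)z^* + \int \gamma(bu)\gamma(u^*)\,du = w\alpha(b)w^* + R(b),\]
where $\|R\|_\sharp \le 2\|\gamma\|_\sharp^2 = O(\epsilon^2)$. For small $\epsilon_0$, it follows that $v_1$ is within $5\epsilon$ of $w\alpha(\cdot)w^*$, and that $c$ is within $4\epsilon$ of $(3I - ww^*)/2$.

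We have $w = w\alpha(I)$ and $w \approx \alpha(I)$. So the polar decomposition $w = u_0|w|$ has $u_0 \in B$ and $u_0^*u_0 = \alpha(I)$, and the nonzero singular values of $w$ are $1 + O(\epsilon)$. Since $(3s - s^3)/2 = 1 + O((s-1)^2)$ near $s = 1$,
\[\|(3I - ww^*)w/2 - u_0\| = O(\epsilon^2) \le \epsilon.\]
These three numerical bounds and~\eqref{eq:table} show that $v_2$ is within $K'\epsilon$ of $\alpha' := u_0\alpha(\cdot)u_0^*$, for an absolute $K'$. The map $\alpha'$ is an embedding, and passing from $v_2$ to $v'$ does not increase the distance to it.
\end{proof}

\begin{algorithm}[H]
\caption{Decoding a noisy multiplication table}\label{alg:table}
Start with $\hat B = 0$ and $v = 0$, and repeat the following.
\begin{enumerate}
\item Let $q := \1 - v(I)$. If $\nu(q) < \frac12$, return $\hat B$ and $v$.
\item If $H(q, v(E^i_{11})) \ne 0$ for some summand $M_d$ of $\hat B$, with index $i$, take a nonzero element of this space and divide it by its $\nu$-value to get $y$. Enlarge this summand to $M_{d+1}$, and for $l \le d$ set
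\[v(E^i_{d+1,l}) := y \star v(E^i_{1l}), \quad v(E^i_{l,d+1}) := v(E^i_{d+1,l})^*, \quad v(E^i_{d+1,d+1}) := \re(y \star y^*).\]
\item If there is no such summand, apply Theorem~\ref{thm:one} to $q$ to get $p$. Add a summand $\C$ to $\hat B$, and let $v$ send its unit to $p$.
\item Replace $v$ by the map $v'$ of~\eqref{eq:reset}.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:table}
Given an $\epsilon$-table for $B$ with $\epsilon \le \epsilon_0$, along with $\epsilon$ and $\kappa$, Algorithm~\ref{alg:table} runs in time polynomial in $k$, $\log\kappa$ and $\log(1/\epsilon)$. It returns $\hat B$ and $v$ such that $\|v - \alpha\| = O(\epsilon)$ for a $*$-isomorphism $\alpha : \hat B \to B$. If the table is complete, then $\|v - \alpha\|_\cb = O(\epsilon)$.
\end{theorem}

\begin{proof}
We show by induction that each round begins with $\|v - \alpha\|_\sharp \le K'\epsilon$ for an embedding $\alpha$. Given this, $q \approx f := I - \alpha(I)$, so the algorithm stops exactly when $f = 0$. Let $e_i := \alpha(E^i_{11})$.

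Suppose that Step~2 applies. By Lemma~\ref{lem:corner}, $y \approx y_0$ for some $y_0 \in fBe_i$ of norm $1$. Since $e_i$ has rank one, $y_0^*y_0 = e_i$; also $\alpha(I)y_0 = 0$. Hence the formulas of Step~2, with $\alpha$, $y_0$ and the true product, extend $\alpha$ to an embedding of the larger algebra. Any $b$ in that algebra is the sum of its old part, the off-diagonal parts of its new row and column, and its new diagonal entry. The new row contributes
\[y \star v\big(E^i_{1,d+1}\,b\,(I - E^i_{d+1,d+1})\big)\]
to $v(b)$. The argument of $v$ here lies in the old algebra and depends completely contractively on $b$, so this contribution has error $O(\epsilon)$ in $\|\cdot\|_\sharp$. The column is treated by taking adjoints, and the other two parts are immediate. Thus $\|v - \alpha\|_\sharp = O(\epsilon)$ after the extension.

Suppose that Step~3 applies. Then $fBe_i = 0$ for all $i$, so $f$ vanishes on every summand of $B$ which meets $\alpha(\hat B)$. The projection $e$ of Theorem~\ref{thm:one} therefore lies in a new summand. Sending the new unit to $e$ extends $\alpha$ to an embedding, with error at most $(K + K')\epsilon$.

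In both cases Lemma~\ref{lem:reset} restores the bound $K'\epsilon$. Each round raises the rank of $\alpha(I)$ by one, so there are at most $k$ rounds before the algorithm stops. At that point $\alpha$ is a unital embedding. Each summand of $B$ then receives exactly one summand of $\hat B$, of the same size, so $\alpha$ is an isomorphism.
\end{proof}

By~\cite[Theorem~2.3]{kitaev}, every finite-dimensional $\epsilon$-$C^*$ algebra in Kitaev's sense, with $\epsilon$ small, is $O(\epsilon)$-isomorphic to a $C^*$-algebra. Its structure constants therefore form an $O(\epsilon)$-table, and Theorem~\ref{thm:table} computes such an approximate isomorphism.

\section{Recovery from an almost idempotent channel}

\begin{theorem}\label{thm:channel}
Let $\Phi$ be a UCP map on $M_n$. Suppose that there are an algebra $B$ and UCP maps $\Delta : B \to M_n$ and $\Upsilon : M_n \to B$ with
\begin{equation}\label{eq:factor}
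\|\Delta\Upsilon - \Phi\|_\cb \le \epsilon, \qquad \|\Upsilon\Delta - \id\|_\cb \le \epsilon,
\end{equation}
where $\epsilon \le \epsilon_0$. Given only $\Phi$ and $\epsilon$, one can compute in time polynomial in $n$ and $\log(1/\epsilon)$ an algebra $\hat B$ and UCP maps $\hat\Delta : \hat B \to M_n$ and $\hat\Upsilon : M_n \to \hat B$ such that
\[\|\hat\Delta - \Delta\alpha\|_\cb = O(\epsilon), \qquad \|\alpha\hat\Upsilon - \Upsilon\|_\cb = O(\epsilon)\]
for a $*$-isomorphism $\alpha : \hat B \to B$.
\end{theorem}

\begin{proof}
In this proof $\approx$ between maps refers to the $\cb$-norm. By~\eqref{eq:factor}, $\Phi^2 \approx \Phi$. So there is an idempotent $\tilde\Phi \approx \Phi$, which is unital and commutes with the involution. As in~\cite{kitaev}, give its range $A$ the product $a \star b := \tilde\Phi(ab)$.

If $a$ is a block matrix over $A$ of norm $1$, then $a = \tilde\Phi(a) \approx \Delta\Upsilon(a)$, so $1 - O(\epsilon) \le \|\Upsilon(a)\| \le 1$. Moreover $\Upsilon\tilde\Phi\Delta \approx \id$ is invertible. Hence $\Upsilon$ restricts to a bijection $A \to B$. We claim that it carries $\star$ to a complete $O(\epsilon)$-table for $B$.

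Let $y$ be a square block contraction over $B$. The Schwarz inequality for $\Upsilon$ and for $\Delta$ gives
\[0 \preceq \Upsilon(\Delta(y)^*\Delta(y)) - \Upsilon\Delta(y)^*\Upsilon\Delta(y) \preceq \Upsilon\Delta(y^*y) - \Upsilon\Delta(y)^*\Upsilon\Delta(y),\]
and the right side has norm at most $3\epsilon$. Take a Stinespring representation $\Upsilon(a) = J^*(a \otimes I)J$, where $J$ is an isometry. Then
\[\Upsilon(a^*b) - \Upsilon(a)^*\Upsilon(b) = D(a)^*D(b), \qquad D(a) := (I - JJ^*)(a \otimes I)J.\]
So $\|D(\Delta(y))\| \le \sqrt{3\epsilon}$. Applying this to $y^*$ and to another block contraction $z$, we get $\Upsilon(\Delta(y)\Delta(z)) \approx yz$. Consequently, for block contractions $a, b$ over $A$,
\[\Upsilon(a \star b) \approx \Upsilon(ab) \approx \Upsilon\big(\Delta\Upsilon(a)\,\Delta\Upsilon(b)\big) \approx \Upsilon(a)\Upsilon(b),\]
which proves the claim. Using a Frobenius-orthonormal basis of $A$ as coordinates, we may take $\kappa = 2\sqrt n$, and $k \le n^2$.

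Theorem~\ref{thm:table} now gives $\hat B$ and $v : \hat B \to A$ with $\Upsilon v \approx \alpha$. Thus $v \approx \Delta\Upsilon v \approx \Delta\alpha$. Let $\hat\Delta$ be a UCP map minimizing $\|\hat\Delta - v\|_\cb$. Since $\Delta\alpha$ is a candidate, $\hat\Delta \approx \Delta\alpha$. Next let $\hat\Upsilon$ be a UCP map minimizing $\|\hat\Delta\hat\Upsilon - \Phi\|_\cb$. Since $\alpha^{-1}\Upsilon$ is a candidate, the minimum is $O(\epsilon)$. Finally, $\alpha\hat\Upsilon \approx \Upsilon\hat\Delta\hat\Upsilon \approx \Upsilon\Phi \approx \Upsilon$.
\end{proof}

Kitaev~\cite[Sections~2 and~12.2]{kitaev} proves that if $\Phi$ is a UCP map on $M_n$ with $\|\Phi^2 - \Phi\|_\cb \le \eta$, and $\eta$ is below an absolute constant, then $B$, $\Delta$ and $\Upsilon$ satisfying~\eqref{eq:factor} exist with $\epsilon = O(\eta)$. Taking $\Phi = T^*$, $\mathrm{Enc} = \hat\Upsilon^*$ and $\mathrm{Dec} = \hat\Delta^*$ gives the following.

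\begin{corollary}\label{cor:kitaev}
Given a channel $T$ on $M_n$ and $\eta$ with $\|T^2 - T\|_\diamond \le \eta \le \epsilon_0$, one can compute in time polynomial in $n$ and $\log(1/\eta)$ an algebra $\hat B$ and channels $\mathrm{Enc} : \hat B \to M_n$ and $\mathrm{Dec} : M_n \to \hat B$ such that
\[\|\mathrm{Enc} \circ \mathrm{Dec} - T\|_\diamond = O(\eta), \qquad \|\mathrm{Dec} \circ \mathrm{Enc} - \id\|_\diamond = O(\eta).\]
\end{corollary}

\section{Recovery from a projection}\label{sec:proj}

A bound on $\|P - \rho\rho^*\|_2$ does not give a dimension-free bound in the norm $\|\cdot\|$. So we cannot simply use $P(ab)$ as a multiplication table. Instead we let $M_n$ act on the range of $P$, where the Euclidean error becomes an error in operator norm. We will use the inequality of Araki and Yamagami~\cite{ay}, valid for matrices of the same shape:
\begin{equation}\label{eq:ay}
\big\||X| - |Y|\big\|_\F \le \sqrt2\,\|X - Y\|_\F.
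\end{equation}

\begin{theorem}\label{thm:proj}
Let $P$ be an orthogonal projection on $M_n$ with $\|P - \rho\rho^*\|_2 \le \epsilon \le \epsilon_0$ for some clustering $\rho$. Given only $P$ and $\epsilon$, one can compute a clustering $\hat\rho$ with $\dist(\hat\rho, \rho) = O(\epsilon)$ in time polynomial in $n$ and $\log(1/\epsilon)$. If $\rho$ is known to be flat, then $\hat\rho$ can be taken flat.
\end{theorem}

\begin{proof}
Let $U_i$ be the restriction of $U$ to $\C^{d_i} \otimes \C^{m_i}$. With $\tr_2$ the partial trace over $\C^{m_i}$, define
\[\iota(b) := U\Big(\bigoplus_i b_i \otimes I\Big)U^*, \qquad \Upsilon(a) := \bigoplus_i \tr_2\big[(I \otimes \xi_i)U_i^*aU_i(I \otimes \xi_i)\big].\]
Then $\iota$ is a $*$-homomorphism, $\Upsilon$ is UCP, and direct computation gives
\begin{equation}\label{eq:module}
\iota(c)\rho(b) = \rho(cb), \qquad \rho^*(a\rho(b)) = \Upsilon(a)b, \qquad \rho^*(\rho(b)a) = b\Upsilon(a).
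\end{equation}
For any state $\varphi$ on $B$, the map $\Delta_0(b) := \iota(b) + \varphi(b)(I - UU^*)$ is UCP and satisfies $\Upsilon\Delta_0 = \id$.

\medskip
\emph{Step 1: an almost idempotent map.}
Let $V$ be the range of $P$, a Hilbert space of dimension $\dim B$. Let $L_a$ denote left multiplication by $a$. Since $a \mapsto L_a$ is a unital $*$-representation, the known map
\[\Lambda : M_n \to \mathrm{End}(V), \qquad \Lambda(a) := PL_a|_V\]
is UCP. The polar part $Z$ of $P\rho$ is an isometry from $(B, \|\cdot\|_\F)$ onto $V$, and $\|Z - \rho\|_2 \le 2\epsilon$. Thus $\pi(b) := ZL_bZ^*$ is a faithful unital $*$-representation of $B$ on $V$. By~\eqref{eq:module}, $\rho^*L_a\rho = L_{\Upsilon(a)}$. Comparing this with $Z^*L_aZ$, for block matrices $a$ as well, gives
\[\|\Lambda - \pi\Upsilon\|_\cb \le 4\epsilon.\]

Compute a UCP map $\Gamma : \mathrm{End}(V) \to M_n$ minimizing $\|\Lambda\Gamma\Lambda - \Lambda\|_\cb$. This is a convex program. To bound its value, let $\mathbb E$ be the trace-preserving conditional expectation onto $\pi(B)$. The UCP map $\Gamma_0 := \Delta_0\pi^{-1}\mathbb E$ satisfies $\pi\Upsilon\Gamma_0\pi\Upsilon = \pi\Upsilon$, so it has value at most $12\epsilon$. Our $\Gamma$ therefore has value at most $13\epsilon$, and $\|\pi\Upsilon\Gamma\pi\Upsilon - \pi\Upsilon\|_\cb \le 25\epsilon$. Compose on the right with $\Delta_0$, and recall that $\pi$ is completely isometric. This gives $\|\Upsilon\Gamma\pi - \id\|_\cb \le 25\epsilon$.

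Hence the known map $\Phi := \Gamma\Lambda$ satisfies~\eqref{eq:factor}, with $\Delta := \Gamma\pi$ and $25\epsilon$ in place of $\epsilon$. Theorem~\ref{thm:channel} returns $\hat B$ and $\hat\Delta$ with $\Upsilon\hat\Delta \approx \alpha$. Replacing $\rho$ by $\rho\alpha$ replaces $\Upsilon$ by $\alpha^{-1}\Upsilon$. So we may assume from now on that $B = \hat B$ is known and that $\Upsilon\hat\Delta \approx \id$.

\medskip
\emph{Step 2: one column of each cluster.}
For a contraction $c \in B$, consider the computable maps
\[y \mapsto P(\hat\Delta(c)\,Py), \qquad y \mapsto P((Py)\,\hat\Delta(c)).\]
By~\eqref{eq:module}, they are within $O(\epsilon)$ in $\|\cdot\|_2$ of $y \mapsto \rho(c\,\rho^*(y))$ and $y \mapsto \rho(\rho^*(y)\,c)$ respectively. For $c = E^i_{11}$, their composition is within $O(\epsilon)$ of the orthogonal projection onto the unit vector $\rho(E^i_{11})$. A top unit singular vector $y_i$ of the composition is thus within $O(\epsilon)$ of a unimodular multiple of $\rho(E^i_{11})$. By~\eqref{eq:ay}, $\zeta_i := |y_i|$ satisfies
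\[\|\zeta_i - \rho(E^i_{11})\|_\F \le C_1\epsilon\]
for an absolute constant $C_1$.

For $w \in \C^{d_i}$, let $c_i(w) := \sum_j w_jE^i_{j1}$. The linear map $w \mapsto P(\hat\Delta(c_i(w))\,P\zeta_i)$ is within $O(\epsilon)$ in $\|\cdot\|_2$ of the isometry $w \mapsto \rho(c_i(w))$. Its polar part $x_i : \C^{d_i} \to M_n$ is therefore an isometry with
\begin{equation}\label{eq:column}
\|x_i(w) - \rho(c_i(w))\|_\F = O(\epsilon)\|w\|.
\end{equation}

\medskip
\emph{Step 3: the multiplicities.}
Truncate $\zeta_i$ to its largest $\hat m_i$ eigenvalues and rescale to Frobenius norm $1$. Call the result $\hat\zeta_i$, where $\hat m_i$ is the least value for which $\|\hat\zeta_i - \zeta_i\|_\F \le C_1\epsilon$. A rescaled truncation is nearest to $\zeta_i$ among all unit matrices of at most its rank. As $\rho(E^i_{11})$ has rank $m_i$, we get $\hat m_i \le m_i$, and so $\sum_i d_i\hat m_i \le n$.

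In the flat case, let $\hat\zeta_i$ instead be the rescaled projection onto the top $\hat m_i$ eigenvectors of $\zeta_i$. Choose the $\hat m_i$ so that $\|\hat\zeta_i - \zeta_i\|_\F \le C_1\epsilon$ for all $i$ and $\sum_i d_i\hat m_i = n$. The choice $\hat m_i = m_i$ is admissible, because the top eigenvectors maximize the inner product with $\zeta_i$ among projections of a given rank. Dynamic programming over the partial sums $0, \ldots, n$ finds an admissible choice.

In either case write $\hat\zeta_i = J_i\hat\xi_iJ_i^*$, where $J_i$ is an $n \times \hat m_i$ isometry and $\hat\xi_i$ is positive definite.

\medskip
\emph{Step 4: making all clusters orthogonal at once.}
Let $W = [W_1, \ldots, W_r]$ range over contractions from $\bigoplus_i \C^{d_i} \otimes \C^{\hat m_i}$ to $\C^n$. Choose $W$ to maximize
\begin{equation}\label{eq:sdp}
\min_i\ \min_{\|w\| = 1}\ \re\big\langle x_i(w),\ W_i(w \otimes \hat\xi_i)J_i^*\big\rangle.
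\end{equation}
The inner minimum is the least eigenvalue of a Hermitian matrix depending real-linearly on $W$, so this is a semidefinite program.

Its value is at least $1 - O(\epsilon^2)$. To see this, define $W^0$ by $W^0_i(w \otimes I) := \iota(c_i(w))J_i$. It is a contraction, since $W^0W^{0*} \preceq \sum_{i,j}\iota(E^i_{jj}) \preceq I$. For a unit vector $w$, the matrix
\[W^0_i(w \otimes \hat\xi_i)J_i^* = \iota(c_i(w))\hat\zeta_i\]
is within $O(\epsilon)$ of $x_i(w)$ in Frobenius norm, by~\eqref{eq:module} and~\eqref{eq:column}. Its squared norm is $1 - \|(I - \iota(E^i_{11}))\hat\zeta_i\|_\F^2 = 1 - O(\epsilon^2)$. The identity $2\re\langle X, Y\rangle = \|X\|_\F^2 + \|Y\|_\F^2 - \|X - Y\|_\F^2$ now gives the claimed value.

Both arguments of the inner product in~\eqref{eq:sdp} have norm at most $1$. So our $W$ satisfies, for all unit vectors $w$,
\[\|W_i(w \otimes \hat\xi_i)J_i^* - x_i(w)\|_\F = O(\epsilon), \qquad \|W_i(w \otimes \hat\xi_i)\|_\F^2 \ge 1 - O(\epsilon^2).\]
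Since $\sum_i d_i\hat m_i \le n$, we can write $W = \hat U|W|$ with $\hat U$ an isometry. Then
\[(\hat U - W)^*(\hat U - W) = (I - |W|)^2 \preceq I - W^*W,\]
so $\|(\hat U_i - W_i)(w \otimes \hat\xi_i)\|_\F = O(\epsilon)$ for unit $w$. With~\eqref{eq:column} this gives
\begin{equation}\label{eq:final}
\|\hat U_i(w \otimes \hat\xi_i)J_i^* - \rho(c_i(w))\|_\F = O(\epsilon)\|w\| \qquad (w \in \C^{d_i}).
\end{equation}

We return $\hat\rho(b) := \hat U(\bigoplus_i b_i \otimes \hat\xi_i)\hat U^*$. It is a clustering, and it is flat in the flat case. To compare it with $\rho$, let $b \succeq 0$, and let $w_{il}$ be the $l$th column of $b_i$. Form the block rows
\[X := \big[\rho(c_i(w_{il}))\big]_{i,l}, \qquad \hat X := \big[\hat U_i(w_{il} \otimes \hat\xi_i)J_i^*\big]_{i,l}.\]
Summing the squares of~\eqref{eq:final} gives $\|\hat X - X\|_\F = O(\epsilon)\|b\|_\F$. Since $\sum_l w_{il}w_{il}^* = b_i^2$, we have $XX^* = \rho(b)^2$ and $\hat X\hat X^* = \hat\rho(b)^2$. Applying~\eqref{eq:ay} to $X^*$ and $\hat X^*$ yields $\|\hat\rho(b) - \rho(b)\|_\F = O(\epsilon)\|b\|_\F$. A general $b$ is a combination, with unimodular coefficients, of four positive semidefinite elements of Frobenius norm at most $\|b\|_\F$. Hence $\|\hat\rho - \rho\|_2 = O(\epsilon)$.
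\end{proof}

\subsection{Quantum chains}

\begin{corollary}\label{cor:chain}
Let $T_0$ be a channel on $M_n$, other than the identity, whose fixed space has dimension $k$ and is the range of the clustering $\rho$. Let $\sigma$ be the smallest nonzero singular value of $I - T_0$, and let $T(x) = T_0 + xE$ with $x \ge 0$. Given $T(x)$, $k$ and a number $\epsilon$ with
\[\frac{2x\|E\|_2}{\sigma} \le \epsilon \le \epsilon_0,\]
one can compute a clustering $\hat\rho$ with $\dist(\hat\rho, \rho) = O(\epsilon)$ in time polynomial in $n$ and $\log(1/\epsilon)$.
\end{corollary}

\begin{proof}
Let $P$ project onto the right singular vectors for the $k$ smallest singular values of $I - T(x)$. These singular values are at most $x\|E\|_2$. So a unit vector $y$ in the range of $P$ has $\|(I - T_0)y\|_\F \le 2x\|E\|_2$, and lies within $\epsilon$ of the fixed space. As $P$ and $\rho\rho^*$ have equal rank, $\|P - \rho\rho^*\|_2 \le \epsilon$. Apply Theorem~\ref{thm:proj}.
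\end{proof}

The proof applies to any linear map whose kernel is the range of a clustering. One example is $y \mapsto (A_jy - yA_j,\ A_j^*y - yA_j^*)_j$, whose kernel is the unital $*$-algebra that governs the finest simultaneous unitary block diagonalization of matrices $A_1, \ldots, A_s$. This is the setting of~\cite{mm}.

For flat clusterings the guarantee holds for each cluster relative to its own size. Let $z_i := U_iU_i^*$ and $\hat z_i := \hat U_i\hat U_i^*$. Evaluating $\rho$ and $\hat\rho$ at the unit of the $i$th summand shows that $z_i/\|z_i\|_\F$ and $\hat z_i/\|\hat z_i\|_\F$ are at Frobenius distance $O(\epsilon)$. Hence
\[(1 - O(\epsilon^2))\sqrt{\tr z_i \tr \hat z_i} \le \tr(z_i\hat z_i) \le \min\{\tr z_i, \tr\hat z_i\},\]
and therefore
\begin{equation}\label{eq:each}
\hat m_i = (1 + O(\epsilon^2))m_i, \qquad \|\hat z_i - z_i\|_\F^2 = O(\epsilon^2)\tr z_i.
\end{equation}

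\subsection{Classical chains and optimality}

\begin{corollary}\label{cor:classical}
Let $T_0 \ne I$ be a direct sum of irreducible stochastic matrices with index sets $S_1, \ldots, S_k$, and let $\sigma$, $T(x)$ and $\epsilon$ be as in Corollary~\ref{cor:chain}. Given $T(x)$, $k$ and $\epsilon$, one can compute in polynomial time disjoint sets $\hat S_i$ such that, after relabelling, $|\hat S_i \triangle S_i| = O(\epsilon^2)|S_i|$ for every $i$. In particular, $S_i$ is recovered exactly whenever $\epsilon\sqrt{|S_i|}$ is below an absolute constant.
\end{corollary}

\begin{proof}
Identify vectors with diagonal matrices. The right kernel of $I - T_0$ becomes the unital $*$-algebra spanned by the coordinate projections $z_i$ onto the $S_i$. Obtain $P$ as in the previous proof, and apply the flat case of Theorem~\ref{thm:proj}. The sets $\hat S_i := \{j : (\hat z_i)_{jj} > \frac12\}$ are disjoint because $\sum_i \hat z_i = I$. Each index in $\hat S_i \triangle S_i$ contributes at least $\frac14$ to $\|\hat z_i - z_i\|_\F^2$, so~\eqref{eq:each} finishes the proof.
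\end{proof}

These bounds cannot be improved, except in their constants, by any algorithm. Take a partition into two sets of size $s$, and obtain a second partition by exchanging $t \le s/2$ indices from each side. Let $Q$ and $Q'$ be the corresponding block averaging matrices, and for $0 < \sigma \le 1$ put
\[T_0 := (1 - \sigma)I + \sigma Q, \qquad T_0' := (1 - \sigma)I + \sigma Q'.\]
The ranges of $Q$ and $Q'$ share the constant vector, and their remaining unit vectors have inner product $1 - 2t/s$. So $\sqrt{t/s} \le \|Q - Q'\|_2 \le 2\sqrt{t/s}$. The stochastic matrix $(T_0 + T_0')/2$ is then a perturbation of each of $T_0$ and $T_0'$, with $x\|E\|_2/\sigma \le \sqrt{t/s}$.

Every cluster of the first partition differs from every cluster of the second in at least $2t$ indices. Hence, for one of the two ground truths, any proposed set differs from both clusters in at least $t$ indices. This matches the error in Corollary~\ref{cor:classical}. The case $t = 1$ shows that the factor $\sqrt{n_1}$ in~\cite{cole} is necessary for equal cluster sizes, even to recover a single cluster exactly. The case $t = s/2$ shows that constant error is unavoidable once $x\|E\|_2$ is of order $\sigma$. The same examples apply to Corollary~\ref{cor:chain}, by letting a stochastic matrix act on the diagonal of a matrix and erase the other entries.

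\section{Determining the noise level empirically}

Theorem~\ref{thm:proj} takes $\epsilon$ as an input. Since the quality of a proposed clustering can be checked, we can instead search for $\epsilon$.

\begin{corollary}\label{cor:approx}
Let $P$ be any orthogonal projection on $M_n$, and let $\mathrm{OPT} := \inf_\rho \|P - \rho\rho^*\|_2$, over all clusterings. For any integer $N \ge 1$, one can compute in time polynomial in $n$ and $N$ a clustering $\hat\rho$ with
\[\|P - \hat\rho\hat\rho^*\|_2 = O(\mathrm{OPT} + 2^{-N}).\]
The same holds with flat clusterings, that is, with unital $*$-subalgebras of $M_n$, in place of clusterings.
\end{corollary}

\begin{proof}
Run the algorithm of Theorem~\ref{thm:proj} with $\epsilon = 2^{-j}\epsilon_0$ for $j = 0, \ldots, N$. Discard runs which exceed the time bound or do not return a clustering of the required kind. Among the remaining outputs and the clustering with range $\C I$, return the one minimizing $\|P - \hat\rho\hat\rho^*\|_2$. If $\mathrm{OPT} < \epsilon_0$, then one of the values tried satisfies $\mathrm{OPT} < \epsilon \le 2\,\mathrm{OPT} + 2^{-N}$, and its output is good enough. Otherwise any output will do, since two orthogonal projections are at distance at most $1$.
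\end{proof}

This search also recovers the clustering itself. Suppose that $\|\hat\rho\hat\rho^* - \rho\rho^*\|_2 \le \epsilon \le \epsilon_0$. On the input $\hat\rho\hat\rho^*$, both $\hat\rho$ and $\rho$ satisfy the hypothesis of Theorem~\ref{thm:proj}. Its single output is within $O(\epsilon)$ of both, so $\dist(\hat\rho, \rho) = O(\epsilon)$. As for $k$ in Corollary~\ref{cor:chain}, it is enough to know any number strictly between $x\|E\|_2$ and $\sigma - x\|E\|_2$: exactly $k$ singular values of $I - T(x)$ lie below it.

\section{Concluding remarks}

We have not optimized $\epsilon_0$, and we do not know the largest constant noise level at which recovery is possible in polynomial time. Our running times for channels are polynomial in the dimension $n$, not in the number of qubits, and the semidefinite programs are large. Algorithm~\ref{alg:table}, by contrast, uses only linear algebra on a table of $O(k^3)$ numbers. It would be useful to know when such a table can be estimated for a many-body system without writing down the channel. It is also natural to ask for an analogue of Corollary~\ref{cor:approx} for Jordan algebras, where the matrix units used in Section~4 are no longer available.

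\end{document}
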